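\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fs}{\widehat\partial}

\title{Variable Bregman Majorization--Minimization up to the boundary:\\
a necessary and sufficient condition on the barrier weights,\\
with application to Poisson imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
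\maketitle

\begin{abstract}
Adly, Chazottes, Chouzenoux, Pesquet and Sureau proved that the variable
Bregman majorization--minimization algorithm converges on nonconvex nonsmooth
problems, provided that the constraints keep the iterates away from the
singularities of the kernels. We remove this restriction for kernels whose
singular part is a barrier $-\sum_n a_n(z)\ln x_n$ with positive weights
depending on the current iterate $z$. If each ratio $a_i/a_j$ is constant on the
face $\{z_i=z_j=0\}$, the iterates have finite length and converge to a critical
point for every coercive subanalytic problem of the composite class considered.
In dimension at least four, this condition is also necessary. When the limit is
on the boundary, the objective gap is asymptotic to a constant times $1/k$, and
we identify the constant. In Positron Emission Tomography (PET), a shifted ML-EM
majorant therefore converges with no positive lower bound on the pixels, whereas
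another logarithmic majorant in use can fail to converge.
\end{abstract}

\section{Introduction and related work}

A majorization--minimization (MM) method replaces a difficult objective by a
sequence of simpler upper bounds. For nonconvex problems, convergence of its
iterates is usually derived from the Kurdyka--\L{}ojasiewicz (K\L{}) inequality,
together with a sufficient decrease condition and a relative error condition
\cite{ABS,BSTV}. Both conditions are Euclidean. The natural upper bounds for a
Poisson likelihood are not: they are Bregman distances of barriers
$-\sum_na_n(z)\ln x_n$, whose weights are recomputed at each iterate $z$.

Adly et al.\ \cite{Adly} study such schemes under the name \emph{variable
Bregman MM} (VBMM). Their main result \cite[Theorem~4.1]{Adly} states that the
iterates have finite length and converge to a critical point. It requires the
feasible set to lie in the interior of the domain of the kernels, and the
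gradient of the majorization error to be uniformly Lipschitz continuous. A
barrier at zero therefore cannot be combined with the constraint $x\ge0$, and
the experiments of \cite{Adly} with these barriers impose $x_n\ge0.01$ instead.
Mukkamala and Ochs \cite[Theorem~3.9]{MO} recently added backtracking and
nonconvex nonsmooth terms, but assume that all cluster points are interior. Both
theorems thus exclude limits at which a barrier is active.

We determine which weights guarantee convergence when the boundary can be
reached. Our results are the following.
\begin{itemize}
\item If $a_i/a_j$ is constant on the face $\{z_i=z_j=0\}$ for all $i\neq j$,
which we call the \emph{corner condition}, then the iterates have finite length
and converge to a critical point (Theorem~\ref{th:main}). We assume neither
interiority, nor strict complementarity, nor isolated critical points.
\item The corner condition cannot be weakened. In dimension $N\ge4$,
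\emph{every} family of weights that violates it gives nonconvergent iterates for
some smooth semialgebraic objective and an open set of initial points
(Theorem~\ref{th:nec}).
\item At a boundary limit $x^*$, we have $x_n^k=k^{-\alpha_n+o(1)}$ for the
barrier variables, and the objective gap is asymptotic to
$k^{-1}\sum_na_n(x^*)\alpha_n^2$ (Theorem~\ref{th:rate}).
\end{itemize}
In place of the K\L{} property we assume that the objective is definable in a
polynomially bounded structure. This is stronger, but it holds for all coercive
subanalytic objectives, including the PET objective of \cite{Adly}.

VBMM for convex problems is studied in \cite{Martin}. For a fixed logarithmic
kernel, guarantees on function values are given in \cite{BBT,DMT}, and the
iterates of related affine-scaling methods are analyzed for quadratic objectives
in \cite{TBS}. Chen and So \cite{CS} and Chen, Fan and So \cite{CFS} prove
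convergence of Bregman iterates up to the boundary for a fixed kernel, through a
K\L{} inequality adapted to that kernel. For the logarithm, the adapted variable
is $w=\ln x$ (compare \cite{ABB}). It sends the boundary to infinity, where the
K\L{} inequality fails even for $F(x)=x$, so we need a different argument.

We show that the iterates have an asymptotic direction in the variable $w$,
divide the objective by the corresponding monomial, subtract the limit, and start
again with one dimension less. The idea of dividing by the dominant scale and
subtracting the limit comes from the proof of the gradient conjecture by Kurdyka,
Mostowski and Parusi\'nski \cite{KMP}; see \cite{Gr} for a version at infinity.
To our knowledge, the corner condition and the resulting characterization of
variable weights are new.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:model} states
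the problem and the algorithm. Convergence is proved in Section~\ref{sec:conv},
and necessity of the corner condition in Section~\ref{sec:nec}.
Section~\ref{sec:pet} deals with PET.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:} For $v\in\R^N$ and a set of indices $J$, the vector $v_J$ is
obtained by setting to zero the entries outside $J$, and
$\supp v=\{n\mid v_n\ne0\}$. The indicator function of a set $S$ is $\iota_S$.
The letters $c$ and $C$ denote positive constants that do not depend on the
iteration and may change from line to line.

\subsection{The Bregman framework}

For a function $h$ differentiable at $z$, convex or not, we write
$D_h(x,z)=h(x)-h(z)-\ip{\nabla h(z)}{x-z}$. In one variable, with
$\ell=\ln(x/z)$,
\begin{equation}\label{eq:burg}
D_{-\ln}(x,z)=e^{\ell}-1-\ell,\qquad D_{-\ln}(z,x)=e^{-\ell}-1+\ell,
\end{equation}
and the sum of these two quantities is at least $\ell^2$.

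\subsection{Variational analysis}

Let $\Phi\colon U\to\R$ with $U\subset\R^N$. The Fr\'echet subdifferential
$\fs\Phi(w)$ is the set of $\xi$ such that
$\Phi(w')\ge\Phi(w)+\ip{\xi}{w'-w}+o(\|w'-w\|)$ as $w'\to w$ in $U$. Fr\'echet
subgradients transform like gradients under diffeomorphisms, under multiplication
of $\Phi$ by a smooth positive function, and under passage to $\ln\Phi$ on
$\{\Phi>0\}$. If a curve $w(\cdot)$ in $U$ and $\Phi\circ w$ are differentiable
at $t$, then the defining inequality, used on both sides of $t$, gives
\begin{equation}\label{eq:chain}
(\Phi\circ w)'(t)=\ip{\xi}{w'(t)}\qquad\text{for every }\xi\in\fs\Phi(w(t)).
\end{equation}

\subsection{Tame functions in logarithmic coordinates}

We call a set or a function \emph{tame} if it is definable in the structure
$\R_{\rm an}^{\R}$, generated by the restricted analytic functions and the power
functions with real exponents. Semialgebraic sets and bounded subanalytic sets
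are tame. This structure is o-minimal and polynomially bounded \cite{Miller}.
We use the following consequences \cite{vdDM}.
\begin{itemize}
\item Sets defined from tame sets by first-order formulas are tame.
\item A tame family of nonempty sets has a tame selection.
\item A tame function $u(\rho)$ on a half-line is $C^1$ for large $\rho$, has a
limit in $[-\infty,+\infty]$ as $\rho\to\infty$, and satisfies $|u(\rho)|<\rho^m$
for some $m\ge1$ and all large $\rho$.
\end{itemize}
Put $\rho=e^t$. Since $\rho u'(\rho)$ is tame, $du/dt$ has a limit, which must be
zero if $u$ is bounded. Likewise, if $u>0$, then $d(\ln u)/dt$ has a limit. This
limit is finite because $u$ and $1/u$ are polynomially bounded, and it is zero if
$\ln u$ is bounded.

We say that $\Phi\colon U\to\R$ is \emph{log-tame} if
$y\mapsto\Phi(\ln y_1,\dots,\ln y_N)$ is tame. This class is stable under adding
constants and under multiplying by $e^{\ip q\cdot}$, $q\in\R^N$. The next lemma
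replaces the K\L{} inequality. Part (i) is an inequality of
Bochnak--\L{}ojasiewicz type (compare \cite{KMP}), and the selection argument in
part (ii) is in the spirit of \cite{Ku,DD}.

\begin{lemma}[\textbf{Asymptotic homogeneity}]\label{le:tame}
Let $\Phi>0$ be log-tame, $G=\ln\Phi$ and $\delta>0$. Let $q_1,\dots,q_j$, with
$j\ge0$, be nonzero orthogonal vectors, and let $\Pi$ be the orthogonal projector
onto $\{q_1,\dots,q_j\}^\perp$. Let $\Lambda$ be the set of pairs $(w,p)$ such
that $p\in\fs G(w)$ and
\[
\ip{q_i}w\le0,\qquad |\ip{q_i}p|\le e^{\delta\ip{q_i}w}(1+\|\Pi p\|)
\qquad(1\le i\le j).
\]
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ such that $\|\Pi p\|\ge c$ whenever $(w,p)\in\Lambda$ and
$\Phi(w)\le c$.
\item For every $(q,\nu)\in\R^N\times\R$ there is $\mu>0$ with the following
property. If $t\ge1/\mu$, $(w,p)\in\Lambda$, $\|\Pi w+tq\|\le\mu t$ and
$|G(w)+t\nu|\le\mu t$, then
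\[
|\ip{\Pi p}q-\nu|\le e^{-\mu t}(1+\|\Pi p\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{(e^w,p)\mid(w,p)\in\Lambda\}$ is tame. Call $t\mapsto(w,p)\in\Lambda$
an \emph{arc} if $(e^w,p)$ is a tame function of $\rho=e^t$ for large $t$. Along
an arc, $w'=dw/dt$ is bounded. Moreover, $e^{\delta\ip{q_i}w}$ is tame and
bounded, so its derivative $\delta e^{\delta\ip{q_i}w}\ip{q_i}{w'}$ tends to
zero. By \eqref{eq:chain},
\begin{equation}\label{eq:arc}
(G\circ w)'=\ip{\Pi p}{\Pi w'}+\sum_i\frac{\ip{q_i}p\ip{q_i}{w'}}{\|q_i\|^2}
=\ip{\Pi p}{\Pi w'}+o(1+\|\Pi p\|).
\end{equation}

(i) If the claim fails, there is an arc with $\|\Pi p\|\le1/\rho$ and
$\Phi(w)\le1/\rho$. Then \eqref{eq:arc} gives $(G\circ w)'\to0$, which
contradicts $G(w)\le-t$.

(ii) For $\rho=e^t\ge1$ and $K\ge1$, let $\chi(\rho,K)$ be the supremum of
$|\ip{\Pi p}q-\nu|/(1+\|\Pi p\|)$ over the pairs in $\Lambda$ such that
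\[
\|\Pi w+tq\|_\infty\le\ln K,\qquad |G(w)+t\nu|\le\ln K,
\]
with $\sup\emptyset=0$. Exponentiating these constraints shows that $\chi$ is
tame.

Fix $K$. If $\chi(\rho,K)$ did not tend to zero as $\rho\to\infty$, there would
be an arc satisfying the constraints on which the quotient stays above a positive
constant. On this arc $\Pi w+tq$ and $G(w)+t\nu$ are bounded, so $\Pi w'\to-q$
and $(G\circ w)'\to-\nu$. This contradicts \eqref{eq:arc}.

Consequently
$\rho_0(K)=\inf\{\rho_1\ge1\mid\chi(\rho,K)\le1/K\text{ for all }\rho\ge\rho_1\}$
is finite. It is tame, so $\rho_0(K)<K^m$ for some $m$ and all large $K$. Taking
$K=e^{t/m}$ gives $\chi(e^t,e^{t/m})\le e^{-t/m}$ for large $t$. Any small enough
$\mu\le1/m$ has the required property.
\end{proof}

\section{Mathematical model}\label{sec:model}

\subsection{Problem formulation}

We consider the problem
\begin{equation}\label{eq:pb}
\operatorname*{minimize}_{x\in\R^N}\ F(x)=f(x)+g(x),
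\end{equation}
where $F=+\infty$ outside $\dom g$. Let $B\subset\{1,\dots,N\}$ index the
variables that carry a barrier, and set
\[
\cC=\{x\mid x_n>0\text{ for all }n\in B\},\qquad
\Omega=\{x\in\overline\cC\mid x_{B^c}=y_{B^c}\text{ for some }y\in\dom g\}.
\]

\begin{assumption}\label{as:pb}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $g$ is proper, lower semicontinuous and convex, with
$\dom g\subset\overline\cC$ and $\dom g\cap\cC\ne\emptyset$.
\item The function $f$ is $C^1$ on an open set containing $\Omega$.
\item The function $F$ has compact sublevel sets and is continuous on its domain.
\end{enumerate}
\end{assumption}

In contrast with \cite{Adly}, $\dom g$ may meet the boundary of $\cC$. A point
$x$ is \emph{critical} if $0\in\nabla f(x)+\partial g(x)$. For
$g=\iota_{\overline\cC}$, these are the Karush--Kuhn--Tucker (KKT) conditions.

To each $z\in\dom g\cap\cC$ we attach a kernel and a surrogate,
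\begin{equation}\label{eq:kernel}
h_z(x)=-\sum_{n\in B}a_n(z)\ln x_n+r_z(x),\qquad
Q_f(x,z)=f(z)+\ip{\nabla f(z)}{x-z}+D_{h_z}(x,z).
\end{equation}
The majorization error is $E(x,z)=Q_f(x,z)-f(x)=D_{h_z-f}(x,z)$.

\begin{assumption}\label{as:ker}
The weights $a_n\colon\overline\cC\to(0,+\infty)$ are locally Lipschitz. Each
$r_z$ is convex and differentiable on an open convex set containing
$\Omega\cap\cC$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item There is $\gamma>0$ such that $E(x,z)\ge\frac\gamma2\|(x-z)_{B^c}\|^2$ for
all $z$ and all $x\in\Omega\cap\cC$.
\item The map $\nabla f-\nabla r_z$ is Lipschitz on bounded subsets of
$\Omega\cap\cC$, uniformly for bounded $z$.
\end{enumerate}
\end{assumption}

\subsection{The algorithm}

Starting from $x^0\in\dom g\cap\cC$, the VBMM algorithm computes
\begin{equation}\label{eq:alg}
x^{k+1}\in\operatorname*{argmin}_{x\in\dom g\cap\cC}\ Q_f(x,x^k)+g(x).
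\end{equation}

\begin{proposition}[\textbf{Well-definedness}]\label{pr:wd}
Under Assumptions \ref{as:pb} and \ref{as:ker}, the minimum in \eqref{eq:alg} is
attained, and $-\nabla_xQ_f(x^{k+1},x^k)\in\partial g(x^{k+1})$.
\end{proposition}

\begin{proof}
Since $E\ge0$, the set where $Q_f(\cdot,x^k)+g\le F(x^k)$ lies in a compact
sublevel set of $F$. On it, $g$ and $D_{r_{x^k}}(\cdot,x^k)$ are bounded below,
so the barrier terms keep it away from the boundary of $\cC$. This set is
therefore compact, it contains $x^k$, and the minimum is attained. The inclusion
is the optimality condition at a point of the open set $\cC$.
\end{proof}

\subsection{Relation with existing algorithms}

Assumption \ref{as:ker}(a)--(b) will only be used for $z=x^k$. If $B=\emptyset$,
then $\Omega=\dom g$, and these conditions follow from
\cite[Assumption~4.1]{Adly}. If every variable carries a barrier, (a) merely says
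that $Q_f(\cdot,z)$ majorizes $f$. Condition (b) concerns only the regular part
$r_z$ of the kernel, which need not be separable. Constant weights and a fixed
$r_z$ give the Bregman proximal gradient method with Burg's entropy \cite{BBT}.
Variable weights are used in \cite[Section~5.2]{Adly} and \cite[Section~5]{MO}.

\section{Convergence analysis}\label{sec:conv}

Throughout this section, Assumptions \ref{as:pb} and \ref{as:ker} hold and
$(x^k)$ is generated by \eqref{eq:alg}.

\begin{proposition}[\textbf{Objective convergence}]\label{pr:obj}
For every $k\ge1$,
\begin{equation}\label{eq:dec}
F(x^{k-1})-F(x^k)\ge D_{h_{x^{k-1}}}(x^{k-1},x^k)+E(x^k,x^{k-1}).
\end{equation}
The sequence $(x^k)$ is bounded, $F(x^k)$ decreases to a finite limit $F^*$,
$x^k-x^{k-1}\to0$, and $x^k_n/x_n^{k-1}\to1$ for $n\in B$.
\end{proposition}

\begin{proof}
Write $z=x^{k-1}$ and $x=x^k$. Proposition~\ref{pr:wd} gives
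$g(z)-g(x)\ge-\ip{\nabla_xQ_f(x,z)}{z-x}$. Adding
$f(z)-f(x)=Q_f(z,z)-Q_f(x,z)+E(x,z)$ yields \eqref{eq:dec}. Hence the iterates
stay in a compact sublevel set, on which the weights are bounded away from zero,
and the right-hand side of \eqref{eq:dec} tends to zero. We conclude with
\eqref{eq:burg} and Assumption \ref{as:ker}(a).
\end{proof}

The following two assumptions are in force for the rest of the section.

\begin{assumption}[\textbf{Corner condition}]\label{as:corner}
For all distinct $i,j\in B$, the ratio $a_i/a_j$ is constant on the face
$\{z\in\overline\cC\mid z_i=z_j=0\}$.
\end{assumption}

\begin{assumption}[\textbf{Tameness}]\label{as:tame}
The restriction of $F$ to each of its sublevel sets is tame.
\end{assumption}

Assumption \ref{as:corner} constrains the weights only on faces of codimension
two. Assumption \ref{as:tame} holds if $F$ is subanalytic.

For $n\in B$, let $\bar a_n=a_n(0)$. Every face contains the origin, so
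$a_i/\bar a_i=a_j/\bar a_j$ on $\{z_i=z_j=0\}$. By Lipschitz continuity,
$|a_i(z)/\bar a_i-a_j(z)/\bar a_j|\le C(z_i+z_j)$ on bounded sets. Define
$s_k=\bar a_m/a_m(x^{k-1})$, where $m\in B$ minimizes $x_m^{k-1}$, and $s_k=1$ if
$B=\emptyset$. Then $c\le s_k\le C$, and Proposition~\ref{pr:obj} gives
\begin{equation}\label{eq:corner}
|s_ka_n(x^{k-1})/\bar a_n-1|\le Cx_n^k\qquad(n\in B).
\end{equation}

For $n\notin B$, set $\bar a_n=1$ and translate the variable so that $x_n\ge1$ on
$\{F\le F(x^0)\}$. Introduce
\[
w_n=\sqrt{\bar a_n}\,\ln x_n,\qquad\Delta^k=w^k-w^{k-1}.
\]
The entries of $w^k$ are bounded above, $\Delta^k\to0$, and
\begin{equation}\label{eq:xw}
c\,x_n^k|\Delta_n^k|\le|x_n^k-x_n^{k-1}|\le Cx_n^k|\Delta_n^k|.
\end{equation}

\subsection{Sufficient decrease condition}

We need a decrease estimate whose constant tends to $1$ in the variables that
approach the boundary.

\begin{proposition}[\textbf{Sufficient decrease}]\label{pr:sd}
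There are $c_0\in(0,1)$ and $C_0\ge1$ such that, for large $k$,
\[
s_k\bigl(F(x^{k-1})-F(x^k)\bigr)\ge\|\Delta^k\|_k^2,\quad\text{where}\quad
\|v\|_k^2=\sum_n\theta_n^kv_n^2,\quad\theta_n^k=\max\{c_0,1-C_0x_n^k\}.
\]
\end{proposition}

\begin{proof}
Write $z=x^{k-1}$, $x=x^k$ and $\Delta=\Delta^k$. For $J\subset B$, let
$\tilde x=z_J+x_{J^c}$, which belongs to $\Omega\cap\cC$. By Assumption
\ref{as:ker}(b), the gradient of $D_{r_z-f}(\cdot,z)$ has norm at most
$C\|x-z\|$ on the segment $[\tilde x,x]$. Hence
\[
E(x,z)\ge E(\tilde x,z)+\sum_{n\in J}a_n(z)D_{-\ln}(x_n,z_n)
-C\|x-z\|\,\|(x-z)_J\|.
\]
Insert this in \eqref{eq:dec}. Using $D_{r_z}\ge0$, \eqref{eq:burg}, and
Assumption \ref{as:ker}(a) at $\tilde x$, we get
\[
F(z)-F(x)\ge\sum_{n\in J}\frac{a_n(z)}{\bar a_n}\Delta_n^2+c\|\Delta_{J^c}\|^2
-C\|x-z\|\,\|(x-z)_J\|.
\]
By \eqref{eq:xw} and Young's inequality, the subtracted term is at most
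$\frac c2\|\Delta_{J^c}\|^2+C\sum_{n\in J}x_n^2\Delta_n^2$. With
\eqref{eq:corner}, this gives
\[
s_k(F(z)-F(x))\ge\sum_{n\in J}(1-C_0x_n)\Delta_n^2+c_0\|\Delta_{J^c}\|^2
\]
for constants $c_0\in(0,1)$ and $C_0\ge1$ independent of $J$. Choose
$J=\{n\mid1-C_0x_n\ge c_0\}$. This set is contained in $B$, since $x_n\ge1$ for
$n\notin B$.
\end{proof}

\subsection{Relative error condition}

By Proposition~\ref{pr:wd}, the vector $\zeta^k=-\nabla_xE(x^k,x^{k-1})$ belongs
to $\nabla f(x^k)+\partial g(x^k)\subset\fs F(x^k)$. Assumption \ref{as:ker}(b)
gives
\begin{equation}\label{eq:zeta}
\zeta_n^k=a_n(x^{k-1})\Bigl(\frac1{x_n^k}-\frac1{x_n^{k-1}}\Bigr)
+O(\|x^k-x^{k-1}\|),
\end{equation}
where the first term is absent for $n\notin B$. The corresponding subgradient in
the variable $w$ has entries $\xi_n^k=x_n^k\zeta_n^k/\sqrt{\bar a_n}$.

\begin{proposition}[\textbf{Relative error}]\label{pr:re}
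Let $[v]_k=(\sum_nx_n^kv_n^2)^{1/2}$. For every $n$ and large $k$,
\[
|\Delta_n^k+s_k\xi_n^k|\le C\sqrt{x_n^k}\,[\Delta^k]_k+C\|\Delta^k\|^2 .
\]
\end{proposition}

\begin{proof}
For $n\in B$, \eqref{eq:zeta} yields
\[
\xi_n^k=-\frac{a_n(x^{k-1})}{\bar a_n}\Delta_n^k+O(|\Delta_n^k|^2)
+O(x_n^k\|x^k-x^{k-1}\|).
\]
By \eqref{eq:corner}, the quantity to be estimated is then at most
$C(x_n^k|\Delta_n^k|+|\Delta_n^k|^2+x_n^k\|x^k-x^{k-1}\|)$. The same bound holds
for $n\notin B$, because $x_n^k\ge1$. Finally,
$\sqrt{x_n^k}\,|\Delta_n^k|\le[\Delta^k]_k$, and
$\|x^k-x^{k-1}\|\le C[\Delta^k]_k$ by \eqref{eq:xw}.
\end{proof}

\subsection{Elimination of the escape directions}

When $x^k$ approaches the boundary, $w^k$ escapes to infinity, possibly in
several directions and at very different speeds. We remove these directions one
at a time. The next definition records what is preserved.

\begin{definition}[\textbf{Reduced system}]\label{de:red}
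A reduced system of order $j$ consists of:
\begin{itemize}
\item nonzero orthogonal vectors $q_1,\dots,q_j$;
\item a log-tame function $\Phi$ with $\Phi(w^k)\to0$, and vectors
$\xi^k\in\fs\Phi(w^k)$;
\item a bounded sequence $s_k>0$ with $T_k=\sum_{l\le k}s_l\to\infty$.
\end{itemize}
Let $\Pi$ be the orthogonal projector onto $\{q_1,\dots,q_j\}^\perp$, let
$I=\bigcup_i\supp q_i$, and let $d^k=\Pi\Delta^k$. We require that, for some
$\delta\in(0,1]$ and with $\sigma_k=e^{-\delta T_k}$, the following hold for
large $k$:
\begin{enumerate}[label=(R\arabic*)]
\item $s_k\bigl(\Phi(w^{k-1})-\Phi(w^k)\bigr)\ge
\|d^k\|_k^2-\sigma_k(s_k^2+\|d^k\|^2)$;
\item $|d_n^k+s_k(\Pi\xi^k)_n|\le
C\sqrt{x_n^k}\,[d^k]_k+C\|d^k\|^2+\sigma_k(s_k+\|d^k\|)$ for every $n$;
\item $\ip{q_i}{w^k}\le-\delta T_k$ and
$|\ip{q_i}{\xi^k}|\le e^{\delta\ip{q_i}{w^k}}(1+\|\Pi\xi^k\|)$ for every $i\le j$;
\item $x_n^k\le\sigma_k$ and $\sum_l|x_n^l-x_n^{l-1}|<\infty$ for every $n\in I$.
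\end{enumerate}
\end{definition}

Note that $(\Pi v)_n=v_n$ for $n\notin I$. By Propositions \ref{pr:sd} and
\ref{pr:re}, the function $F-F^*$ on $\cC\cap\{F\le F(x^0)\}$, written in the
variable $w$, gives a reduced system of order $0$.

Now fix any reduced system. Since $\Phi(w^k)$ need not be positive or monotone,
we set
\[
\varepsilon=\delta^2/8,\qquad\Psi_k=\Phi(w^k)+e^{-3\varepsilon T_k}.
\]
We have $e^{-3\varepsilon T_{k-1}}-e^{-3\varepsilon T_k}\ge
3\varepsilon s_ke^{-3\varepsilon T_k}$ and $\sigma_k=o(e^{-3\varepsilon T_k})$.
Thus (R1) and (R2) give, for large $k$,
\begin{gather}
\Psi_{k-1}-\Psi_k\ge(1-o(1))\frac{\|d^k\|_k^2}{s_k}
+2\varepsilon s_ke^{-3\varepsilon T_k},\label{eq:psi}\\
s_k\|\Pi\xi^k\|\le C(\|d^k\|+\sigma_ks_k).\label{eq:xi}
\end{gather}
So $\Psi_k$ eventually decreases strictly to $0$. We discard finitely many
indices, so that these estimates hold and $0<\Psi_k<1$, and define
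\[
A_k=-\ln\Psi_k,\qquad\eta_k=s_k\Psi_{k-1},\qquad
\tau_k=\sum_{l\le k}\eta_l,\qquad\nu_k=\frac{A_k}{\tau_k}.
\]
Then $A_k\to\infty$, $\eta_k\to0$ and $\tau_k=o(T_k)$. Since
$A_k-A_{k-1}\ge(\Psi_{k-1}-\Psi_k)/\Psi_{k-1}$, \eqref{eq:psi} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:energy}
A_k-A_{k-1}\ge(1-o(1))\frac{\|d^k\|_k^2}{\eta_k},\qquad
\sum_{l\le k}\|d^l\|_l\le(1+o(1))\sqrt{\tau_kA_k}.
\end{equation}

Call an index $k$ \emph{regular} if $\Psi_k\ge e^{-2\varepsilon T_k}$. Along
regular indices, $\Phi(w^k)/\Psi_k\to1$ and $\sigma_k/\Psi_k\to0$. With
$G=\ln\Phi$ on $\{\Phi>0\}$, we then have
\[
G(w^k)=-A_k+o(1),\qquad p^k:=\xi^k/\Phi(w^k)\in\fs G(w^k).
\]
For large regular $k$, (R3) gives
$e^{\delta\ip{q_i}{w^k}/2}\le e^{-4\varepsilon T_k}\le\Phi(w^k)$, and hence
\begin{equation}\label{eq:inL}
|\ip{q_i}{p^k}|\le e^{\delta\ip{q_i}{w^k}/2}(1+\|\Pi p^k\|).
\end{equation}
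So Lemma~\ref{le:tame}, with $\delta/2$ in place of $\delta$, applies to
$(w^k,p^k)$ at all large regular indices.

\begin{lemma}[\textbf{Fast decay}]\label{le:fast}
If $\nu_k\to\infty$, then $\sum_k\|d^k\|<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, $\|\Pi w^k\|=o(A_k)$. Apply Lemma~\ref{le:tame}(ii) with
$(q,\nu)=(0,1)$ and $t=A_k$; we may assume $\mu\le1/4$. For large regular $k$ it
gives $1\le\Psi_k^\mu(1+\|\Pi p^k\|)$. Hence $\|\Pi\xi^k\|\ge c\Psi_k^{1-\mu}$,
and $\|d^k\|\ge cs_k\Psi_k^{1-\mu}$ by \eqref{eq:xi}. For nonregular $k$ we have
$e^{-3\varepsilon T_k}\ge\Psi_k^{3/2}$. In both cases, \eqref{eq:psi} yields
\[
\Psi_{k-1}-\Psi_k\ge cs_k\Psi_k^{2-2\mu}.
\]
Inequality \eqref{eq:psi} also gives $\|d^k\|^2\le Cs_k(\Psi_{k-1}-\Psi_k)$. If
$\Psi_k\ge\Psi_{k-1}/2$, we deduce
$\|d^k\|\le C(\Psi_{k-1}-\Psi_k)\Psi_{k-1}^{\mu-1}$. Otherwise we use
$\|d^k\|\le C\Psi_{k-1}^{1/2}$. Either way
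$\|d^k\|\le C(\Psi_{k-1}^\mu-\Psi_k^\mu)$, which is summable.
\end{proof}

\begin{lemma}[\textbf{Asymptotic direction}]\label{le:dir}
If $\liminf\nu_k<\infty$, then $\tau_k\to\infty$, and there is $q=\Pi q\ne0$ such
that
\[
\Pi w^k/\tau_k\to-q,\qquad\nu_k\to\|q\|^2 .
\]
\end{lemma}

\begin{proof}
Since $A_k\to\infty$, we have $\tau_k\to\infty$. Write $v^k=\Pi w^k$.

\emph{Step 1: a bound on the displacement.} Fix $\lambda\in(0,1)$. We claim that
\[
|v_n^k|\le O(1)+\sum_{l\le k,\ \theta_n^l\ge\lambda}|d_n^l|
\qquad\text{for every }n.
\]
For $n\in I$, this holds because $\theta_n^l\to1$ by (R4). For $n\notin I$, the
value $v_n^l=w_n^l$ is bounded over the indices $l$ with $\theta_n^l<\lambda$,
and we sum the increments after the last such index. The triangle inequality now
gives $\|v^k\|\le O(1)+\lambda^{-1/2}\sum_{l\le k}\|d^l\|_l$. Since $\lambda$ is
arbitrary, \eqref{eq:energy} implies
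\begin{equation}\label{eq:disp}
\|v^k\|/\tau_k\le(1+o(1))\sqrt{\nu_k}.
\end{equation}

\emph{Step 2: slow subsequences.} Call a subsequence \emph{slow, with value}
$\nu<\infty$, if along it
\[
\nu_k\to\nu\qquad\text{and}\qquad\limsup\,(A_k-A_{k-1})/\eta_k\le\nu .
\]
We show that then $\nu>0$ and, along a further subsequence,
\begin{equation}\label{eq:crit}
v^k/\tau_k\to-q,\qquad\Pi p^k\to q,\qquad\text{where }\|q\|^2=\nu .
\end{equation}
All limits in this step are along the subsequence. Its indices are eventually
regular, because $A_k=O(\tau_k)=o(T_k)$. Also $A_k-A_{k-1}\to0$, so
$\Phi(w^k)/\Psi_{k-1}\to1$. Put $u^k=-d^k/\eta_k$. By \eqref{eq:energy},
$\limsup\|u^k\|_k^2\le\nu$. Dividing (R2) by $\eta_k$ gives
\begin{equation}\label{eq:up}
\bigl|u_n^k-(1+o(1))(\Pi p^k)_n\bigr|\le C\sqrt{x_n^k}\,[u^k]_k+o(1).
\end{equation}
We may thus assume that $(u^k,\Pi p^k,v^k/\tau_k)\to(u,p,-q)$, where
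$\|q\|^2\le\nu$ by \eqref{eq:disp}. If $\nu=0$, then $u=0$, and $p=0$ by
\eqref{eq:up}. This contradicts Lemma~\ref{le:tame}(i), so $\nu>0$.

Let $J=\supp q$. For $n\in J$ we have $x_n^k\to0$. This follows from (R4) if
$n\in I$; otherwise $w_n^k=v_n^k$ is bounded above and $|v_n^k|\to\infty$. Hence
$\theta_n^k\to1$ and $p_n=u_n$ for $n\in J$. In particular,
\[
\|u_J\|^2+c_0\|u_{J^c}\|^2\le\nu.
\]
Lemma~\ref{le:tame}(ii), with $t=\tau_k$, gives $\ip pq=\nu$. Therefore
\[
\nu=\ip{u_J}q\le\|u_J\|\,\|q\|\le\nu .
\]
Equality forces $\|q\|^2=\nu$ and $u=q$. Then $[u^k]_k\to0$, and \eqref{eq:up}
gives $p=q$.

\emph{Step 3: the set $\mathcal Q$ of all vectors $q$ arising in \eqref{eq:crit}
is countable.} Fix $q\in\mathcal Q$ and apply Lemma~\ref{le:tame}(ii) to
$(q,\|q\|^2)$. If $q'\in\mathcal Q$ is close enough to $q$, the hypotheses hold,
with $t=\tau_k$, far along a subsequence defining $q'$. In the limit,
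$\ip{q'}q=\|q\|^2$, that is,
\[
\|q'\|^2=\|q\|^2+\|q'-q\|^2 .
\]
Thus each $q\in\mathcal Q$ is the unique point of smallest norm of $\mathcal Q$
in some ball with rational center and radius. There are countably many such
balls.

\emph{Step 4: convergence of $\nu_k$.} Suppose that
$\liminf\nu_k<\nu<\limsup\nu_k$. Then $\nu_{k-1}\ge\nu>\nu_k$ for infinitely many
$k$. For these indices, $A_k-A_{k-1}<\nu\eta_k$ and
$\nu\tau_{k-1}/\tau_k\le\nu_k<\nu$, so they form a slow subsequence with value
$\nu$. By Steps 2 and 3, only countably many values are possible. Hence $\nu_k$
converges, to a finite limit that we now call $\nu$.

\emph{Step 5: convergence of $v^k/\tau_k$.} This sequence is bounded and its
increments tend to zero, so its set of cluster points is connected. By Step 3, it
suffices to show that this set lies in $-\mathcal Q$. Let
$\beta_k=1/\tau_k+\sup_{l\ge k}|\nu_l-\nu|$, and let $k'$ be the first index with
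$\tau_{k'}\ge(1+\sqrt{\beta_k})\tau_k$. Then $\tau_{k'}/\tau_k\to1$, and
\[
|A_{k'}-A_k-\nu(\tau_{k'}-\tau_k)|\le\beta_k(\tau_{k'}+\tau_k)
=o(\tau_{k'}-\tau_k).
\]
So some index $l=l(k)\in(k,k']$ satisfies $(A_l-A_{l-1})/\eta_l\le\nu+o(1)$.
Moreover, by the first estimate in \eqref{eq:energy},
\[
\|v^l-v^k\|\le C\sqrt{(\tau_{k'}-\tau_k)(A_{k'}-A_k)}=o(\tau_k).
\]
Every cluster point of $v^k/\tau_k$ is therefore a limit along a slow
subsequence, and it belongs to $-\mathcal Q$ by Step 2.
\end{proof}

\begin{lemma}[\textbf{Reduction}]\label{le:red}
In the situation of Lemma~\ref{le:dir}, there is a reduced system of order $j+1$
with vectors $q_1,\dots,q_j,q$. Moreover,
\begin{equation}\label{eq:asym}
T_k\,\Phi(w^k)\to\|q\|^{-2},\qquad\Pi w^k/\ln T_k\to-q/\|q\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
All large indices are now regular, and both $\Phi(w^k)$ and $e^{\ip q{w^k}}$ are
of the form $e^{-(\|q\|^2+o(1))\tau_k}$. Write $X_k=O^*(Y_k)$ if
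$|X_k|\le e^{-c\tau_k}Y_k$ for some $c>0$ and all large $k$. The following
quantities are $O^*(1)$:
\begin{itemize}
\item $\sigma_k/\Phi(w^k)^2$, because $\tau_k=o(T_k)$;
\item $\|d^k\|$, because $\|d^k\|^2\le C\Psi_{k-1}$;
\item $x_n^k$ for $n\in I'=I\cup\supp q$, by (R4) and Lemma~\ref{le:dir}.
\end{itemize}
Let $\Pi'$ be the orthogonal projector onto $\{q_1,\dots,q_j,q\}^\perp$, and set
\[
\hat d^k=\Pi'\Delta^k,\qquad\hat\eta_k=s_k\Phi(w^k),\qquad
\omega_k=\hat\eta_k+\|\hat d^k\|,\qquad R_k=\Phi(w^k)e^{-\ip q{w^k}} .
\]
The differences
$\eta_k-\hat\eta_k=s_k(\Psi_{k-1}-\Psi_k)+s_ke^{-3\varepsilon T_k}$ are summable,
so $\hat\tau_k:=\sum_{l\le k}\hat\eta_l=\tau_k+O(1)$. By \eqref{eq:energy},
$\sum_{l\le k}(\hat\eta_l+\|d^l\|)=O(\tau_k)$. Grouping the indices by the
integer part of $\tau_k$, we see that
\begin{equation}\label{eq:sum}
\text{every sequence that is }O^*(\hat\eta_k+\|d^k\|)\text{ is absolutely summable.}
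\end{equation}

\emph{Step 1: the motion along $q$.} Note that $s_k\xi^k=\hat\eta_kp^k$. By (R2)
for $n\in\supp q$,
\[
\ip q{d^k+\hat\eta_k\Pi p^k}=O^*(\hat\eta_k+\|d^k\|).
\]
Lemma~\ref{le:tame}(ii) gives $\ip q{p^k}=\|q\|^2+O^*(1+\|\Pi p^k\|)$, and
\eqref{eq:xi} gives $\hat\eta_k\|\Pi p^k\|\le C(\hat\eta_k+\|d^k\|)$. Hence
$\ip q{d^k}=-\hat\eta_k\|q\|^2+O^*(\hat\eta_k+\|d^k\|)$. Absorbing the components
along $q$, we get $\|d^k\|\le C\omega_k$ and
$\|\Pi p^k\|\le C(1+\|\Pi'p^k\|)$. Therefore
\begin{equation}\label{eq:along}
\ip q{d^k}=-\hat\eta_k\|q\|^2+O^*(\omega_k),\qquad
\ip q{p^k-q}=O^*(1+\|\Pi'p^k\|).
\end{equation}
The vectors $d^k$ and $\hat d^k$ agree outside $\supp q$, so
$[d^k]_k\le[\hat d^k]_k+O^*(\omega_k)$. Removing from (R2) the component along
$q$, we obtain
\begin{equation}\label{eq:newR2}
|\hat d_n^k+\hat\eta_k(\Pi'p^k)_n|\le
C\sqrt{x_n^k}\,[\hat d^k]_k+O^*(\omega_k).
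\end{equation}

\emph{Step 2: $R_k$ is almost decreasing.} On $\supp q$ we have
$1-\theta_n^k=O^*(1)$. Thus, by \eqref{eq:along},
\[
\|d^k\|_k^2=\|\hat d^k\|_k^2+\frac{\ip q{d^k}^2}{\|q\|^2}+O^*(\omega_k^2)
=\|\hat d^k\|_k^2+\hat\eta_k^2\|q\|^2+O^*(\omega_k^2).
\]
Dividing (R1) by $\hat\eta_k$ gives $\Phi(w^{k-1})/\Phi(w^k)\ge1+X_k$, where
\[
X_k=\hat\eta_k\|q\|^2+\frac{\|\hat d^k\|_k^2+O^*(\omega_k^2)}{\hat\eta_k},
\qquad0\le X_k\le\frac{C\omega_k^2}{\hat\eta_k}.
\]
Since $\ip q{\Delta^k}=\ip q{d^k}$, it follows that
$R_{k-1}/R_k\ge(1+X_k)(1+\ip q{d^k})$. Here
$X_k\ip q{d^k}=O^*(\omega_k^2/\hat\eta_k)$. By \eqref{eq:along}, the terms
$\hat\eta_k\|q\|^2$ cancel in $X_k+\ip q{d^k}$. As $\hat\eta_k\le\omega_k$, we
conclude that
\begin{equation}\label{eq:newR1}
\hat\eta_k\Bigl(\frac{R_{k-1}}{R_k}-1\Bigr)\ge\|\hat d^k\|_k^2-O^*(\omega_k^2)
\ge\frac{c_0}2\|\hat d^k\|^2-O^*(\hat\eta_k^2).
\end{equation}
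In particular, $\ln R_k-\ln R_{k-1}\le O^*(\hat\eta_k)$. By \eqref{eq:sum}, $R_k$
converges to some $\kappa\in[0,\infty)$.

\emph{Step 3: $\kappa>0$.} The function $R=\Phi e^{-\ip q\cdot}$ is log-tame, and
$p^k-q\in\fs(\ln R)(w^k)$. Consider the set $\Lambda$ of Lemma~\ref{le:tame}
built from $R$ on $\{R>0\}$, the vectors $q_1,\dots,q_j,q$, and a small enough
exponent. By \eqref{eq:inL} and \eqref{eq:along}, it contains $(w^k,p^k-q)$ for
large $k$. If $\kappa=0$, part (i) of that lemma gives $\|\Pi'p^k\|\ge c$. Then
$\|\hat d^k\|\ge c\hat\eta_k$ by \eqref{eq:newR2}, and
$R_{k-1}/R_k\ge1+c\hat\eta_k$ by \eqref{eq:newR1}. Hence $\ln R_k\le-c\tau_k$ for
large $k$, which contradicts $\ln R_k=o(\tau_k)$.

\emph{Step 4: the new system.} Define
\[
\Phi'=R-\kappa,\qquad s_k'=s_ke^{\ip q{w^k}},\qquad
\xi'^k=e^{-\ip q{w^k}}\bigl(\xi^k-\Phi(w^k)q\bigr)\in\fs\Phi'(w^k).
\]
For large $k$, $s_k'=\hat\eta_k/R_k$ and $\xi'^k=R_k(p^k-q)$. So $s'_k\to0$ and
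$T_k'=\sum_{l\le k}s'_l\sim\tau_k/\kappa$. Each $O^*(1)$ factor above is thus at
most $e^{-\delta'T_k'}$ for small $\delta'>0$ and large $k$.

Since $s'_k(\Phi'(w^{k-1})-\Phi'(w^k))=\hat\eta_k(R_{k-1}/R_k-1)$, (R1) follows
from \eqref{eq:newR1}. Since $s'_k\Pi'\xi'^k=\hat\eta_k\Pi'p^k$, (R2) follows
from \eqref{eq:newR2}. The first part of (R3) holds because $T_k'=o(T_k)$ and
$\ip q{w^k}\sim-\|q\|^2\tau_k$. The second part follows from \eqref{eq:inL} and
\eqref{eq:along}. For (R4), we know that $x_n^k=O^*(1)$ on $I'$. If
$n\in I'\setminus I$, then $\Delta_n^k=d_n^k$, so
$|x_n^k-x_n^{k-1}|=O^*(\|d^k\|)$ by \eqref{eq:xw}. This is summable by
\eqref{eq:sum}.

\emph{Step 5: proof of \eqref{eq:asym}.} By \eqref{eq:along} and \eqref{eq:sum},
$\ip q{w^k}+\|q\|^2\hat\tau_k$ converges. With $Y_k=e^{\|q\|^2\hat\tau_k}$, the
product $\Phi(w^k)Y_k$ therefore has a limit $\kappa'>0$. Hence
$Y_k-Y_{k-1}\sim\|q\|^2\hat\eta_kY_k\sim\|q\|^2\kappa's_k$, and
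$Y_k\sim\|q\|^2\kappa'T_k$. This gives the first limit. It also gives
$\|q\|^2\tau_k\sim\ln T_k$, whence the second.
\end{proof}

\subsection{Main convergence result}

\begin{theorem}[\textbf{Global convergence up to the boundary}]\label{th:main}
Under Assumptions \ref{as:pb}, \ref{as:ker}, \ref{as:corner} and \ref{as:tame},
every sequence generated by \eqref{eq:alg} satisfies
\[
\sum_{k\ge0}\|x^{k+1}-x^k\|<+\infty
\]
and converges to a critical point $x^*$ of $F$, which may lie on the boundary of
$\cC$.
\end{theorem}

\begin{proof}
Start from the reduced system of order $0$, and apply Lemma~\ref{le:red} as long
as $\liminf\nu_k<\infty$. Each application adds a nonzero vector orthogonal to
the previous ones, so there are at most $N$ of them. The last system satisfies
$\sum_k\|d^k\|<\infty$ by Lemma~\ref{le:fast}. For $n\notin I$ we have
$\Delta_n^k=d_n^k$, so $(x_n^k)$ has finite length by \eqref{eq:xw}. For $n\in I$
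this is (R4). Hence $(x^k)$ has finite length, and its limit $x^*$ lies in
$\{F\le F(x^0)\}$.

To prove criticality, fix $y\in\dom g$ and set
$m=g(y)-g(x^*)+\ip{\nabla f(x^*)}{y-x^*}$. We must show that $m\ge0$. Since
$\zeta^k-\nabla f(x^k)\in\partial g(x^k)$ and $g(x^k)\to g(x^*)$, we have
$\ip{\zeta^k}{y-x^k}\le m+o(1)$. By \eqref{eq:zeta} and
Proposition~\ref{pr:obj}, $\ip{\zeta^k}{x^k}\to0$, and so
\[
\sum_{n\in B}y_na_n(x^{k-1})\Bigl(\frac1{x_n^k}-\frac1{x_n^{k-1}}\Bigr)
\le m+o(1).
\]
Let $W_k=\sum_{n\in B}y_na_n(x^{k-1})/x_n^k\ge0$. The weights are Lipschitz and
bounded away from zero along the iterates. Therefore
\[
W_k\le(1+\epsilon_k)W_{k-1}+m+o(1),\qquad\epsilon_k=C\|x^{k-1}-x^{k-2}\|.
\]
The products $\prod_{l\le k}(1+\epsilon_l)$ are bounded, because $(x^k)$ has
finite length. If $m<0$, dividing by these products and summing gives $W_k<0$ for
large $k$, a contradiction.
\end{proof}

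\subsection{Convergence rate}

The rates in \cite[Theorem~4.2]{Adly} depend on the K\L{} exponent. On the
boundary, the order of the objective gap is the same for all problems.

\begin{theorem}[\textbf{Exact rate on the boundary}]\label{th:rate}
In Theorem~\ref{th:main}, suppose that $x^*\notin\cC$. Then the limits
$\alpha_n=-\lim_k\ln x_n^k/\ln k$, for $n\in B$, exist in $[0,\infty)$ and are
not all zero. Moreover,
\[
\lim_{k\to\infty}k\bigl(F(x^k)-F(x^*)\bigr)=\sum_{n\in B}a_n(x^*)\,\alpha_n^2 .
\]
\end{theorem}

\begin{proof}
The sequence $(w^k)$ is unbounded, so by Lemma~\ref{le:fast} the system of order
$0$ falls under Lemma~\ref{le:red}. By \eqref{eq:corner}, $s_k$ converges to a
limit $s$, which equals $\bar a_n/a_n(x^*)$ for every $n\in B$ with $x_n^*=0$.
Thus $T_k\sim sk$, and \eqref{eq:asym} gives
\[
\alpha_n=\frac{q_n}{\sqrt{\bar a_n}\,\|q\|^2},\qquad
k(F(x^k)-F^*)\to\frac1{s\|q\|^2}.
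\]
The vector $q$ is nonnegative and supported on $\{n\in B\mid x_n^*=0\}$. Hence
$\sum_na_n(x^*)\alpha_n^2=1/(s\|q\|^2)$. Finally, $F^*=F(x^*)$ by continuity.
\end{proof}

\section{Necessity of the corner condition}\label{sec:nec}

Two variables that vanish like $1/k$ push the remaining ones with a force of
order $1/k$, which is not summable. If the ratio of their weights varies along
the face, this force can be made to circulate.

\begin{theorem}[\textbf{Nonconvergence}]\label{th:nec}
Let $N\ge4$, and let $(a_n)_{n\in B}$ be positive locally Lipschitz weights that
violate Assumption \ref{as:corner}. There exist a semialgebraic $C^2$ function
$f$ with bounded Hessian and a nonempty open set $\mathcal O\subset\cC$ with the
following property. For $g=\iota_{\overline\cC}$ and $r_z=\frac M2\|\cdot\|^2$
with any $M>\sup\|\nabla^2f\|$, Assumptions \ref{as:pb}, \ref{as:ker} and
\ref{as:tame} hold, but the sequence \eqref{eq:alg} does not converge for any
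$x^0\in\mathcal O$.
\end{theorem}

\begin{proof}
\emph{Construction.} Say the condition fails for the indices $1$ and $2$, and
write $x=(x_1,x_2,y)$. The continuous function $\varrho(y)=(a_1/a_2)(0,0,y)$ is
not locally constant on the open convex set
$Y=\{y\mid y_n>0\text{ for }n\in B\setminus\{1,2\}\}$. As $N-2\ge2$, any two
nearby points of $Y$ lie on a small circle. So $\varrho$ is nonconstant on some
circle $\Gamma\subset Y$.

Let primes denote derivatives with respect to arc length on $\Gamma$. Since
$\varrho$ is nonconstant, there is a smooth function $u_1$ on $\Gamma$ such that
$\varrho u_1'$ has mean value $1$. Let $u_2$ be a primitive of $1-\varrho u_1'$
on $\Gamma$. After adding constants, $u_1,u_2>0$. Approximate
$(e^{u_i}-1)^{1/2}$ in $C^1(\Gamma)$ by the restriction of a polynomial $\pi_i$,
and put $P_i=1+\pi_i^2$. For a close enough approximation,
\begin{equation}\label{eq:circ}
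\varrho\,(\ln P_1)'+(\ln P_2)'>0\qquad\text{on }\Gamma .
\end{equation}
Let $\bar y$, $r_0$ and $\mathcal P$ be the center, radius and plane of $\Gamma$.
Define the polynomials
\[
\varphi(y)=(\|y-\bar y\|^2-r_0^2)^2+\operatorname{dist}(y,\mathcal P)^2,\qquad
f_0(x)=x_1P_1(y)+x_2P_2(y)+\varphi(y).
\]
The zero set of $\varphi$ is $\Gamma$. Splitting $\nabla\varphi$ into components
parallel and normal to $\mathcal P$ shows that
$\|\nabla\varphi\|^2\ge c\varphi$ near $\Gamma$. Fix $\epsilon\in(0,1)$ such that
this holds on $\{\varphi\le\epsilon\}$ and this compact set lies in $Y$. If
$\mathbf t$ is the unit tangent to $\Gamma$ at $y^*$, then
\begin{equation}\label{eq:tan}
\ip{\nabla\varphi(y)}{\mathbf t}=4(\|y-\bar y\|^2-r_0^2)\ip{y-y^*}{\mathbf t}
=o(\|\nabla\varphi(y)\|)\qquad\text{as }y\to y^*.
\end{equation}
The set $\overline\cC\cap\{f_0\le1\}$ is compact. Let $\chi$ be a compactly
supported semialgebraic $C^2$ function with values in $[0,1]$, equal to $1$ near
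this set. Put
\[
f=\chi f_0+(1-\chi)(1+\|\cdot\|^2),\qquad\mathcal O=\cC\cap\{f<\epsilon\}.
\]
Then $f$ is coercive, has bounded Hessian and is nonnegative on $\overline\cC$,
so the three assumptions hold. Also $\mathcal O\neq\emptyset$, and $f=f_0$ on
$\mathcal O$.

\emph{Nonconvergence.} Let $x^0\in\mathcal O$. The iterates stay in $\mathcal O$
and satisfy
\[
\partial_nf_0(x^k)+a_n(x^k)\Bigl(\frac1{x_n^k}-\frac1{x_n^{k+1}}\Bigr)
+M(x_n^{k+1}-x_n^k)=0,
\]
where the middle term is absent for $n\notin B$. Suppose that
$x^k\to x^*=(x_1^*,x_2^*,y^*)$. For $i=1,2$, this equation gives
$1/x_i^{k+1}-1/x_i^k\to P_i(y^*)/a_i(x^*)$. Hence $x_i^*=0$ and
\begin{equation}\label{eq:harm}
kx_i^k\to a_i(x^*)/P_i(y^*).
\end{equation}
The remaining equations read
\begin{equation}\label{eq:y}
S_k(y^{k+1}-y^k)=-\nabla\varphi(y^k)-x_1^k\nabla P_1(y^k)-x_2^k\nabla P_2(y^k),
\end{equation}
where the diagonal matrices $S_k$ converge to some $S$. In particular,
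$\|\nabla\varphi(y^k)\|\le C(\|y^{k+1}-y^k\|+1/k)$. By \eqref{eq:dec},
\[
\sum_{k\ge m}\|y^{k+1}-y^k\|^2\le 2f(x^m)/M .
\]
It follows that $\sum_k\varphi(y^k)<\infty$. So $y^*\in\Gamma$, and
$\varphi(y^m)\le1/m$ for infinitely many $m$. Along these $m$, we have
$f(x^m)=O(1/m)$, and the Cauchy--Schwarz inequality gives
\[
\sum_{k=m}^{2m-1}\bigl(\|y^{k+1}-y^k\|+\|\nabla\varphi(y^k)\|\bigr)=O(1).
\]
Take the inner product of \eqref{eq:y} with the tangent $\mathbf t$ at $y^*$, and
sum over $m\le k<2m$. By the last bound, \eqref{eq:tan} and \eqref{eq:harm},
\[
\ip{S(y^{2m}-y^m)}{\mathbf t}\longrightarrow
-(\ln2)\sum_{i=1}^2a_i(x^*)\,(\ln P_i)'(y^*).
\]
The limit is nonzero by \eqref{eq:circ}. This contradicts the convergence of
$(y^k)$.
\end{proof}

Theorems \ref{th:main} and \ref{th:nec} combine as follows.

\begin{corollary}[\textbf{Characterization of the weights}]
Let $N\ge4$, and let $(a_n)_{n\in B}$ be positive and locally Lipschitz on
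$\overline\cC$. The VBMM iterates converge for all $f$, $g$, $(r_z)$ satisfying
Assumptions \ref{as:pb}, \ref{as:ker} and \ref{as:tame}, and for all initial
points, if and only if the weights satisfy the corner condition.
\end{corollary}

\section{Application to PET reconstruction}\label{sec:pet}

\subsection{Problem statement}

Let every variable carry a barrier, and let $g$ be the indicator function of
$[0,+\infty)^N$. As in \cite[Section~6]{Adly}, let $f=\mathcal L+\mathcal R$ with
\[
\mathcal L(x)=\sum_m\bigl(H_mx-y_m\ln(H_mx+b_m)\bigr).
\]
The matrix $H$ is nonnegative with nonzero rows $H_m$, the counts $y_m\ge0$
satisfy $H^\top y>0$, and $b_m>0$. The gradient of the regularizer $\mathcal R$
is $L_{\mathcal R}$-Lipschitz on the orthant. It is shown in
\cite[Section~5.2.2]{Adly} that the barriers with either of the weights
\[
a_n^{(5)}(z)=\sum_my_m\frac{H_{m,n}(z_n+b_m/\|H_m\|_1)}{H_mz+b_m},\qquad
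a_n^{(6)}(z)=\sum_my_m\frac{H_{m,n}z_n}{H_mz+b_m}
\]
generate tangent majorants of $\mathcal L$ on $(0,+\infty)^N$. They are called
Maj-5 and Maj-6 there, and the second is the ML-EM majorant. Taking
$r_z=\frac M2\|\cdot\|^2$ with $M\ge L_{\mathcal R}$ then gives a majorant of $f$.

\subsection{Problem resolution}

The weights of Maj-6 vanish on the boundary. Following \cite[eq.~(5.5)]{MO}, we
add a positive constant to them.

\begin{corollary}[\textbf{Shifted ML-EM majorant}]
Let $\mathcal R$ be the Geman--McClure regularizer with quadratic term of
\cite[Section~6.1]{Adly}. Let $M\ge L_{\mathcal R}$ and
$a_n=a_n^{(6)}+\epsilon_n$ with arbitrary $\epsilon_n>0$. From every positive
initial image, the VBMM iterates have finite length and converge to a KKT point
of $f$ on $[0,+\infty)^N$. If the limit has a zero pixel, the rate is that of
Theorem~\ref{th:rate}.
\end{corollary}

\begin{proof}
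Increasing the weights preserves majorization. The function $f$ is coercive on
the orthant and analytic near it, so Assumptions \ref{as:pb}, \ref{as:ker} and
\ref{as:tame} hold. On $\{z_i=z_j=0\}$ we have $a_i/a_j=\epsilon_i/\epsilon_j$.
Theorems \ref{th:main} and \ref{th:rate} apply.
\end{proof}

The update is the closed-form Log-0 update of \cite[Table~1]{Adly} with these
weights and without the projection. The same proof gives convergence to a
critical point when a finite convex semialgebraic penalty, such as total
variation, is added to $g$.

\begin{corollary}[\textbf{Failure of Maj-5 on the closed orthant}]
There are data $(H,y,b)$ with $N=4$, and a subanalytic regularizer with Lipschitz
gradient on the orthant, such that VBMM with Maj-5 and any large $M$ produces
bounded nonconvergent sequences from a nonempty open set of initial points.
\end{corollary}

\begin{proof}
Let $Hx=(x_1+x_3,\,x_2,\,x_4)$ and $y_m=b_m=1$. On $\{z_1=z_2=0\}$ we find
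$a_1^{(5)}/a_2^{(5)}=1/(2z_3+2)$, which is not constant. Take $f$ from
Theorem~\ref{th:nec} and $\mathcal R=f-\mathcal L$.
\end{proof}

This regularizer is built for the purpose. We do not claim that Maj-5 fails with
the Geman--McClure penalty.

\section{Conclusion}

For tame objectives, the convergence theorem for VBMM extends to active
logarithmic barriers when the ratios of their weights are constant on the faces
of codimension two. In dimension at least four, no weaker condition on positive
locally Lipschitz weights suffices. We have not settled whether the condition is
necessary in dimension three. Weights that vanish on the boundary, and K\L{}
objectives that are not tame, are also outside the scope of our analysis.

\begin{thebibliography}{99}\small

\bibitem{Adly} M.~Adly, A.~Chazottes, \'E.~Chouzenoux, J.-C.~Pesquet and
F.~Sureau, \emph{Variable Bregman majorization--minimization algorithms for
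nonconvex nonsmooth optimization, with application to Poisson imaging},
arXiv:2604.12829.

\bibitem{ABB} F.~Alvarez, J.~Bolte and O.~Brahic, \emph{Hessian Riemannian
gradient flows in convex programming}, SIAM J. Control Optim. 43 (2004).

\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F.~Svaiter, \emph{Convergence of
descent methods for semi-algebraic and tame problems}, Math. Program. 137 (2013).

\bibitem{BBT} H.~H.~Bauschke, J.~Bolte and M.~Teboulle, \emph{A descent lemma
beyond Lipschitz gradient continuity}, Math. Oper. Res. 42 (2017).

\bibitem{BSTV} J.~Bolte, S.~Sabach, M.~Teboulle and Y.~Vaisbourd, \emph{First
order methods beyond convexity and Lipschitz gradient continuity with
applications to quadratic inverse problems}, SIAM J. Optim. 28 (2018).

\bibitem{CFS} H.~Chen, J.~Fan and A.~M.-C.~So, \emph{A unified framework for
iterate convergence of Bregman proximal methods}, arXiv:2608.05536.

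\bibitem{CS} H.~Chen and A.~M.-C.~So, \emph{On the iterate convergence of Bregman
projected gradient method}, arXiv:2608.05035.

\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy, \emph{Sweeping by a tame
process}, Ann. Inst. Fourier 67 (2017).

\bibitem{DMT} A.~De~Marchi, Y.~Malitsky and A.~B.~Taylor, \emph{Mirror descent
algorithms with logarithmic barriers}, arXiv:2608.22834.

\bibitem{vdDM} L.~van den Dries and C.~Miller, \emph{Geometric categories and
o-minimal structures}, Duke Math. J. 84 (1996).

\bibitem{Gr} V.~Grandjean, \emph{On the limit set at infinity of a gradient
trajectory of a semialgebraic function}, J. Differential Equations 233 (2007).

\bibitem{Ku} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal
structures}, Ann. Inst. Fourier 48 (1998).

\bibitem{KMP} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski, \emph{Proof of the
gradient conjecture of R.~Thom}, Ann. of Math. 152 (2000).

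\bibitem{Martin} S.~Martin, J.-C.~Pesquet, G.~Steidl and I.~Ben~Ayed,
\emph{Variable Bregman majorization-minimization algorithm and its application to
Dirichlet maximum likelihood estimation}, arXiv:2501.07306.

\bibitem{Miller} C.~Miller, \emph{Expansions of the real field with power
functions}, Ann. Pure Appl. Logic 68 (1994).

\bibitem{MO} M.~C.~Mukkamala and P.~Ochs, \emph{Variable Bregman proximal
gradient algorithms and applications}, arXiv:2612.40860.

\bibitem{TBS} P.~Tseng, I.~M.~Bomze and W.~Schachinger, \emph{A first-order
interior-point method for linearly constrained smooth optimization},
Math. Program. 127 (2011).

\end{thebibliography}
\end{document}
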